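# On the Inequalities Required for Effective Convergence in Fekete's Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boche, Böck and Deppe proved an effective version of Fekete's lemma for non-negative superadditive sequences and asked whether superadditivity can be weakened. We determine how many of the inequalities $a_{n+m}\ge a_n+a_m$ can be deleted. We construct a recursive set of inequalities, exactly one for each sum $n+m$, under which their effective lemma still holds for all non-negative computable sequences. Among recursive sets, this number is optimal up to an additive constant. The classical lemma needs more, and so does the uniform computation of a modulus of convergence from a converse. For both, $N+\omega(N)$ suitable inequalities with $n+m\le N$ suffice for any unbounded, non-decreasing, recursive $\omega$, whereas $N+O(1)$ never do (for the uniform statement, among recursive sets). We also show that the inequalities with $n\le m\le n+r(n)$, where $r$ is non-decreasing, force convergence if and only if $\sum r(n)^2/n^3=\infty$. This solves a problem of Füredi and Ruzsa. Finally, the classical and the effective lemma are logically independent for recursive sets of inequalities.

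## 1 Introduction

Let $(a_n)_{n\in\mathbb N}$ be a sequence of non-negative reals, where $\mathbb N=\{1,2,\dots\}$, and write $x_n:=a_n/n$. The sequence is *superadditive* if $a_{n+m}\ge a_n+a_m$ for all $n,m$.

**Lemma 1 (Fekete [4]).** *If $(a_n)$ is superadditive, then $\lim x_n=\sup x_n\in[0,\infty]$.*

In information theory, $a_n$ is typically the logarithm of an optimal code size. The inequality for $(n,m)$ says that codes of these block lengths can be concatenated, and the limit is a capacity. Boche, Böck and Deppe [1] showed that this limit can be uncomputable. They also showed that this is the only obstacle to effective convergence. Call a computable subadditive sequence $(\underline a_n)$ a *converse* for $(a_n)$ if $\underline a_n/n$ and $x_n$ have the same finite limit.

**Theorem 2 (Boche, Böck, Deppe [1, Section 5]).** *Let $(a_n)$ be non-negative, computable and superadditive.*

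1. *If $\lim x_n$ is a computable real, then $(x_n)$ converges effectively.*
2. *A single Turing machine computes a modulus of convergence from standard descriptions of $(a_n)$ and of a converse.*

In [1, Section 7], they ask whether the superadditivity requirement can be weakened. Superadditivity consists of $\lfloor N^2/4\rfloor$ inequalities with $n+m\le N$. We ask which of them, and how many, are needed.

For the classical lemma, de Bruijn and Erdős [2, Theorem 22] showed that the pairs with $n\le m\le 2n$ suffice. The strongest result known to us is the following.

**Theorem 3 (Füredi, Ruzsa [5, Theorem 2]).** *For each fixed $\mu>1$, the inequalities with $n\le m\le\mu n$ imply that $(x_n)$ converges.*

This still retains quadratically many inequalities. Füredi and Ruzsa [5, Section 7] ask whether a band $n\le m\le n+r(n)$ with $r(n)=o(n)$ can suffice, and they expect that it cannot. Kulikov and Shao [8] study restricted pairs for sequences in Banach spaces.

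We show that such a band can suffice, and we find the exact threshold (Theorem 9). If the retained inequalities may be chosen freely, far fewer are needed. For recursive sets, their number $|X|_N$ up to block length $N$ behaves as follows (Theorems 12, 13 and 18). Here $\omega$ is any unbounded, non-decreasing, recursive function.

| Statement to be preserved | Attainable | Necessary |
|---|---|---|
| Convergence of computable sequences, and Theorem 2.1 | $\lvert X\rvert_N=N-1$ | $\lvert X\rvert_N\ge N-O(1)$ |
| Convergence of computable sequences, and Theorem 2.2 | $\lvert X\rvert_N\le N+\omega(N)$ | $\lvert X\rvert_N-N\to\infty$ |
| Convergence of all sequences | $\lvert X\rvert_N\le N+\omega(N)$ | $\lvert X\rvert_N-N\to\infty$ |

In particular, the effective lemma survives in a range where the classical lemma is false.

Section 2 fixes the terminology, and Section 3 treats bands around the diagonal. Section 4 proves the lower bounds of the table and the attainability claims in its last two rows. Section 5 proves attainability in the first row by a priority argument. Section 6 gives a set for which the classical lemma holds and the effective one fails. Section 7 concludes.

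## 2 Preliminaries

We use computable analysis as in [1, Section 2], and we refer to [9] for recursion theory. A sequence of reals is *computable* if a program approximates its $n$-th term to any requested precision. Such a program is a *standard description*. A sequence *converges effectively* to $L$ if there is a recursive $\kappa$ with $|L-x_n|<2^{-M}$ for all $n\ge\kappa(M)$.

Let $X\subseteq\{(n,m):1\le n\le m\}$. A pair $(n,m)\in X$ is a *split* of $n+m$, and $|X|_N$ counts the pairs in $X$ with $n+m\le N$. A sequence is *$X$-superadditive* if it is **non-negative** and satisfies $a_{n+m}\ge a_n+a_m$ for all $(n,m)\in X$.

**Definition 4.** The set $X$ has property

- **(F)** if $(x_n)$ converges in $[0,\infty]$ for every $X$-superadditive sequence;
- **(E)** if $(x_n)$ converges in $[0,\infty]$ for every computable $X$-superadditive sequence, and does so effectively whenever the limit is a computable real;
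- **(U)** if $(x_n)$ converges in $[0,\infty]$ for every computable $X$-superadditive sequence, and one Turing machine computes a modulus of convergence from standard descriptions of such a sequence and of a converse.

Property (U) implies (E), since $(nL)_n$ is a converse when the limit $L$ is computable.

**Remark 5.** As in Fekete's lemma, convergence is part of the conclusion. If it is assumed instead, the pairs $(n,n)$ and $(n,n+1)$ already make it effective. They give $x_n\le x_{2n}$, so $x_n\le L$. By [5, Lemma 3] they also give $\inf_{n\ge K}x_n=\min_{K\le n\le2K}x_n$, so a modulus is found by search when $L$ is computable. These pairs do not force convergence, even of computable sequences (Theorem 9).

For $k\ge2$, let the *transfer length* $T_X(k)$ be the least $T$ such that every $X$-superadditive sequence satisfies
$$x_N\ge(1-1/k)\,x_k\qquad\text{for all }N\ge T,$$
with $T_X(k)=\infty$ if there is none. The superadditive sequence that equals $0$ for $n<k$ and $n$ otherwise shows that $T_X(k)\ge k$. For the set of all pairs, division with remainder gives $T_X(k)\le k^2$. This is the source of the quadratic modulus in [1].

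**Lemma 6.** *If $T_X(k)$ is finite for all $k\ge k_0$, then $X$ has (F). If it is bounded by a recursive function for $k\ge k_0$, then $X$ has (U).*

*Proof.* Put $L:=\sup_{k\ge k_0}(1-1/k)x_k$. Then $\liminf x_n\ge L\ge\limsup x_n$, which gives (F).

Given a converse, we have $L=\inf_n\underline a_n/n$. For a given $\varepsilon>0$, search for $n$ and $k\ge k_0$ with $\underline a_n/n-(1-1/k)x_k<\varepsilon$. Then $x_N>L-\varepsilon$ for all $N\ge T_X(k)$. On the other side, $x_N\le L+\underline a_1/(N-1)$ for all $N\ge k_0$. ∎

An *$X$-tree of $N$* is a finite binary tree with root label $N$ in which the labels of the two children of each inner node form a split of its label. The labels of pairwise incomparable nodes add up to at most $N$.

For $A\subseteq\mathbb N$, let $c_A(N)$ be the maximum, over all $X$-trees of $N$, of the sum of those leaf labels that lie in $A$. Put $p_A(N):=c_A(N)/N$, and write $c_k,p_k$ when $A=\{k\}$. The following facts are immediate.

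- The sequence $c_A$ is $X$-superadditive, and $p_A=1$ on $A$.
- The value $c_A(N)$ can be computed from $X$ and $A\cap[1,N]$.
- We have $p_A(N)\le\sum_{k\in A,\,k\le N}p_k(N)$.
- Every $X$-superadditive sequence satisfies $x_N\ge p_k(N)\,x_k$.

## 3 Superadditivity in a Band around the Diagonal

Throughout this section, $r:\mathbb N\to\mathbb N\cup\{0\}$ is non-decreasing, and
$$X_r:=\{(n,m):n\le m\le n+r(n)\},\qquad V(N):=\sum_{n<N}\frac{r(n)^2}{n^3}.$$

An uneven split displaces the two halves by a relative amount of order $r(n)/n$. Repeated splitting therefore resembles a random walk with variance $V$. The next two lemmas make this precise by the usual method of comparison functions for a discrete heat equation.

**Lemma 7.** *Suppose that $r(n)\le n/2$ for all $n$ and that $r(k)\ge1$. Then every $X_r$-superadditive sequence satisfies*
$$x_N\ge\big(1-4e^{-(V(N)-V(k))/20}\big)\,x_k\qquad\text{for all }N\ge k.$$

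*Proof.* Put $w_n:=nx_k-a_n$. Then $w_k=0$ and $w_n\le nx_k$, and $w_{n+m}\le w_n+w_m$ on $X_r$. Define
$$\ell_j:=2^jk,\qquad \rho_j:=r(\ell_j),\qquad \eta_j:=\frac{\rho_j-1}{\ell_j},\qquad \gamma_j:=2x_k\prod_{l<j}\Big(1-\frac{\eta_l^2}5\Big),$$
where indices start at $0$. Let $Q(t):=1+t(1-t)$ for $0<t<1$, and let $Q(0):=Q(1):=0$. We claim that
$$w_{\ell_j+i}\le\gamma_j\,\ell_j\,Q(i/\ell_j)\qquad(0\le i\le\ell_j).\tag{1}$$
At the endpoints, this follows from $w_k=0$ and $(n,n)\in X_r$. For $j=0$, it follows from $w_n\le nx_k$.

Assume (1) for $j$, write $\ell=\ell_j$, and let $0<i<2\ell$. Choose integers $0\le i_1\le i_2\le\ell$ with $i_1+i_2=i$ and $i_2-i_1\le\rho_j$ such that $i_2-i_1$ is maximal. Such integers exist because $\rho_j\ge1$, and $(\ell+i_1,\ell+i_2)\in X_r$. With $t:=i/(2\ell)$ and $h:=(i_2-i_1)/(2\ell)$, we obtain
$$w_{2\ell+i}\le\gamma_j\cdot2\ell\cdot\bar Q,\qquad\text{where }\bar Q:=\tfrac12\big(Q(t-h)+Q(t+h)\big).$$
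Recall that $1\le Q\le5/4$ on $(0,1)$. If $i_1=0$ or $i_2=\ell$, then $\bar Q\le\frac58Q(t)$. Otherwise, maximality gives $h\ge\eta_j/2$, and $\bar Q=Q(t)-h^2$. In both cases $\bar Q\le(1-\eta_j^2/5)Q(t)$. This proves (1) for $j+1$.

Now let $\ell_j\le N\le\ell_{j+1}$. By (1),
$$x_k-x_N\le\tfrac52\,x_k\exp\Big(-\tfrac15\sum_{l<j}\eta_l^2\Big).$$
For $l\ge1$, we have $V(\ell_l)-V(\ell_{l-1})\le4(\rho_l/\ell_l)^2\le\min\{1,\,4\eta_l^2+4/\ell_l\}$. Sum over $1\le l\le j+1$, using the bound $1$ for $l\ge j$. Since $k\ge2$, this gives $V(N)-V(k)\le4+4\sum_{l<j}\eta_l^2$. The lemma follows from $\frac52e^{1/5}<4$. ∎

**Lemma 8.** *Suppose that $r(n)\le n/2$ for all $n$, and let $k\in\mathbb N$. There is an $X_r$-superadditive sequence, computable if $r$ is recursive, such that for all $j\ge0$,*
$$x_{2^jk}=1\qquad\text{and}\qquad x_N=1-\tfrac23e^{-100V(N)}\quad\text{for }N=3\cdot2^jk.$$

*Proof.* For $\ell=2^jk$ with $j\in\mathbb Z$, and for $t\in[\ell,2\ell]$, put $\Phi(t):=\ell\sin(\pi(t-\ell)/\ell)$. Then $0\le\Phi(t)\le t$ and $\Phi(2t)=2\Phi(t)$. Define
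$$a_n:=n-e^{-100V(n)}\Phi(n).$$
This sequence is non-negative and has the stated values.

Let $(n,m)\in X_r$, and put $N:=n+m$ and $h:=(m-n)/2$. Choose $\ell$ with $N/2\in[\ell,2\ell]$. From $h\le n/4$ we get $h\le 2\ell/5$, so $n,m\in(0,3\ell]$. On this interval $\Phi(t)\ge\ell\sin(\pi(t-\ell)/\ell)$, because the sine is non-positive outside $[\ell,2\ell]$. Hence, with $\theta:=\pi h/\ell\le2\pi/5$,
$$\Phi(n)+\Phi(m)\ge2\Phi(N/2)\cos\theta\ge\Phi(N)\,e^{-\theta^2}.$$
The last step holds because $-\theta^{-2}\ln\cos\theta$ is increasing and is less than $1$ at $2\pi/5$.

Next, $\ell\ge N/4$ gives $\theta\le2\pi r(n)/N$. Since $N\le5n/2$, we also have
$$V(N)-V(m)\ge\frac{n\,r(n)^2}{N^3}\ge\frac25\cdot\frac{r(n)^2}{N^2}.$$
Thus $\theta^2\le10\pi^2(V(N)-V(m))\le100(V(N)-V(m))$. Using $V(n)\le V(m)$, we conclude that
$$e^{-100V(n)}\Phi(n)+e^{-100V(m)}\Phi(m)\ge e^{-100V(N)}\Phi(N).$$
This is the inequality $a_N\ge a_n+a_m$. ∎

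**Theorem 9.** *Let $r$ be non-decreasing.*

1. *The set $X_r$ has (F) if and only if $\sum r(n)^2/n^3=\infty$. In this case $\lim x_n=\sup x_n$ for every $X_r$-superadditive sequence. If $r$ is recursive, the same condition is equivalent to (E) and to (U).*
2. *If the series diverges and $r(n)\le n/2$ for all $n$, then for all $k$ with $r(k)\ge1$,*
$$\tfrac1{100}\ln k-1\le V\big(T_{X_r}(k)\big)\le21\ln k+29.$$

*Proof.* 1. Put $r'(n):=\min\{r(n),\lfloor n/2\rfloor\}$. Monotonicity gives $V(2n)-V(n)\ge r(n)^2/(8n^2)$, and likewise for $r'$. So if $r'(n)\ne r(n)$ infinitely often, the series diverges for both $r$ and $r'$. In all cases, the two series converge or diverge together.

Suppose that they diverge. Lemma 7, applied to $X_{r'}\subseteq X_r$, gives $\liminf x_N\ge x_k$ for all large $k$. Since $x_k\le x_{2k}$, this holds for all $k$. The same lemma bounds $T_{X_r}(k)$ for large $k$ by a function that is recursive if $r$ is. Lemma 6 then gives (U), and hence (E).

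Suppose that they converge. Then $r(n)=r'(n)$ for all $n\ge n_1$, for some $n_1$. Take the sequence of Lemma 8 for $r'$ and $k=1$, and replace its terms with $n<2n_1+r(n_1)$ by $0$. A pair of $X_r$ whose sum is below this bound involves only zeros. Every other pair of $X_r$ belongs to $X_{r'}$, and we have at most decreased the right side of its inequality. So the new sequence is $X_r$-superadditive. It satisfies $\liminf x_n<1=\limsup x_n$, and it is computable if $r$ is recursive.

2. Let $T:=T_{X_r}(k)$, and note that the $n$-th term of the series is at most $1/(4n)$. By Lemma 7, $T$ is at most the least $N$ with $V(N)\ge V(k)+20\ln(4k)$. Since $V(k)\le(1+\ln k)/4$, the upper bound follows.

As $T\ge k$, there is an $N=3\cdot2^jk$ in $[T,3T]$. Lemma 8 gives $\frac23e^{-100V(N)}\le1/k$. Together with $V(N)-V(T)\le1/2$, this gives the lower bound. ∎

**Corollary 10.** *Let $r$ be non-decreasing, with $r(n)\le n/2$ and $r(n)\asymp n/(\ln n)^\gamma$ for some $\gamma>0$. Then $X_r$ has (F) if and only if $\gamma\le1/2$. Moreover,*
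$$\ln T_{X_r}(k)\asymp(\ln k)^{1/(1-2\gamma)}\quad(\gamma<\tfrac12),\qquad\ln\ln T_{X_r}(k)\asymp\ln k\quad(\gamma=\tfrac12).$$

*Proof.* We have $V(N)\asymp(\ln N)^{1-2\gamma}$ for $\gamma<1/2$ and $V(N)\asymp\ln\ln N$ for $\gamma=1/2$. For $\gamma>1/2$, $V$ is bounded. Apply Theorem 9. ∎

**Remark 11.** Füredi and Ruzsa consider subadditive sequences of arbitrary sign, and Theorem 9 covers this case too. If $r$ is not identically zero, every large number has a split. A real sequence satisfying the inequalities of $X_r$ therefore has $x_n$ bounded below, and adding a linear sequence makes it non-negative. Negation passes between super- and subadditivity.

## 4 The Number of Inequalities

We begin with the lower bounds. The use of the recursion theorem in Step 3 is modelled on the continuity theorem of Kreisel, Lacombe and Shoenfield [7].

**Theorem 12.**

1. *Suppose that $X$ has (F), or that $X$ is recursive and has (E). Then all but finitely many numbers have a split, and so $|X|_N\ge N-O(1)$.*
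2. *Suppose that $X$ has (F), or that $X$ is recursive and has (U). Then $|X|_N-N\to\infty$.*

*Proof.* 1. Otherwise, let $Z$ consist of every second number without a split. Put $a_n:=0$ on $Z$ and $a_n:=n$ elsewhere. This sequence is $X$-superadditive, it is computable if $X$ is recursive, and $(x_n)$ does not converge.

2. Suppose that the conclusion fails. By part 1, there is a $K_1$ such that every $k\ge K_1$ has exactly one split. Let $\sigma(k)\le k/2$ be the smaller part of this split. Under either hypothesis, the limit $p(k):=\lim_Np_k(N)$ exists for every $k$.

Let $\mathcal T_N$ be the $X$-tree of $N$ whose inner nodes are exactly those with label at least $K_1$. Let $\nu_N(k)$ count its nodes with label $k$. Then $k\nu_N(k)\le N$ for all $k$, and $c_k(N)=k\nu_N(k)$ for $k\ge K_1$.

*Step 1: $\liminf_kp(k)=0$.* Assume instead that $p(k)>c>0$ for all $k\ge K_2$, where $K_2\ge K_1$. For any finitely many such $k$, we have $\nu_N(k)\ge cN/k$ once $N$ is large.

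Every node with label $k$ has a child with label $\sigma(k)$. Hence $\sum_{k:\,\sigma(k)=s}\nu_N(k)\le N/s$, and therefore
$$\sum_{k\ge K_2:\ \sigma(k)=s}\frac1k\le\frac1{cs}\qquad\text{for every }s.\tag{2}$$

Now let $K\ge K_2$, and select a smaller child of each node with label in $(K,2K]$. The selected nodes have labels at most $K$, while their parents have labels above $K$. They are therefore pairwise incomparable. This gives $\sum_{K<k\le2K}\nu_N(k)\sigma(k)\le N$, and hence
$$\sum_{K<k\le2K}\sigma(k)\le 2K/c.$$
So at least half of the numbers $k\in(K,2K]$ satisfy $\sigma(k)\le4/c$, and their reciprocals add up to at least $1/4$. This holds for every $K\ge K_2$, contradicting (2).

*Step 2: (F) fails.* By Step 1, we can choose $K_1\le k_1<N_1<k_2<N_2<\cdots$ with
$$p(k_i)<2^{-i-1}\qquad\text{and}\qquad\sum_{l\le i}p_{k_l}(N_i)<\tfrac12.$$
For $A:=\{k_1,k_2,\dots\}$, we get $p_A(k_i)=1$ and $p_A(N_i)<1/2$. Thus $p_A$ does not converge.

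*Step 3: (U) fails for recursive $X$.* Assume (U). We show that the relation $p(k)<q$, for $k\ge K_1$ and rational $q$, is recursively enumerable. The choices in Step 2 can then be made recursively. This makes $c_A$ computable, which contradicts (U).

Let $J,M\in\mathbb N$. By the recursion theorem, we may define a recursive set $A'$ in terms of the run of the machine from (U) on a description of $c_{A'}$, the sequence $\underline a_n=n$, and the precision $M$. The definition is uniform in $J$ and $M$:

- If the run does not halt, then $A':=[J,\infty)$.
- If it halts after $t$ steps with output $T$, put $K:=\max\{J,t\}$. Let $N^*$ be the least $N\ge\max\{T,K\}$ with $p_{[J,K]}(N)\le1-2^{-M}$, or $\infty$ if there is none. Then $A':=[J,K]\cup(N^*,\infty)$.

Membership of $n$ is decided by simulating $n$ steps and, if the run has halted, carrying out a bounded search.

Whenever $A'$ is infinite, $p_{A'}$ converges by (U), and its limit is $1$. The input to the machine is then legitimate. It follows that the run halts. It also follows that $N^*=\infty$, since otherwise $p_{A'}(N^*)=p_{[J,K]}(N^*)\le1-2^{-M}$ would contradict the output $T$. So from $J$ and $M$ we can compute a $K$ with $p_{[J,K]}(N)>1-2^{-M}$ for all large $N$.

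Let $K_1\le k<J$. For large $N$, the topmost nodes of $\mathcal T_N$ with labels in $[J,K]$ have total label more than $(1-2^{-M})N$. A node with label $k$ either lies below one of them or is incomparable with all of them. Therefore
$$p(k)\le2^{-M}+\max_{J\le n\le K}p_k(n).$$
The right side is a rational number computable from $k,J,M$, and it tends to $p(k)$ as $J,M\to\infty$. This gives the required enumeration. ∎

The second bound admits no quantitative improvement.

**Theorem 13.** *Let $\omega:\mathbb N\to\mathbb N$ be recursive, non-decreasing and unbounded. There is a recursive set $X$ with (F) and (U) such that $|X|_N\le N+\omega(N)$ for all $N$. Every number has at most two splits, and every $X$-superadditive sequence satisfies $\lim x_n=\sup x_n$.*

*Proof.* Let $(k_i)_{i\ge1}$ be a recursive sequence that takes every value in $\mathbb N$ infinitely often. Put $H_0:=1$. Let $G_i$ be the least multiple of $k_iH_{i-1}$ with $G_i>H_{i-1}$ and $\omega(G_i)\ge i^3$, and put $H_i:=i^2G_i$. A number $N\in(H_{i-1},H_i]$ receives the following splits.

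- (a) If $N\le iG_i$, split off $H_{i-1}$.
- (b) If $N>iG_i$, split off $k_i$ when $k_i\mid N$, and split off $1$ otherwise.
- (c) If $N>iG_i$ and $G_i\mid N$, add a second split, which splits off $G_i$.

At level $i$, rule (c) is used fewer than $i^2$ times, always with $N>G_i$. Since $\sum_{l\le i}l^2\le i^3\le\omega(G_i)$, we get $|X|_N\le N+\omega(N)$.

By (c) and (a), every multiple of $G_i$ up to $H_i$ has a tree whose leaves all equal $H_{i-1}$. By iteration, it also has one whose leaves all equal $H_j$, for any $j<i$. We claim that
$$c_{H_j}(N)\ge(1-1/j)N-H_j\qquad\text{for all }N\text{ and }j\ge1.$$
This is trivial for $N\le H_j$. Let $N\in(H_{i-1},H_i]$ with $i>j$. If $N\le iG_i$, the claim follows by induction on $N$ from (a) and $c_{H_j}(H_{i-1})=H_{i-1}$. If $N>iG_i$, repeated use of (b) leads from $N$ to $G_i\lfloor N/G_i\rfloor$. Hence $c_{H_j}(N)\ge N-G_i\ge(1-1/i)N$, and the claim holds.

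Finally, (b) leads from $H_j$ to $jG_j=H_j/j$ in steps of size $k_j$. So $x_{H_j}\ge(1-1/j)x_{k_j}$. For $j\ge3$ and $N\ge jH_j$, we obtain
$$x_N\ge(1-2/j)\,x_{H_j}\ge(1-3/j)\,x_{k_j}.$$
This gives $\liminf x_N\ge x_k$ for every $k$. It also gives $T_X(k)\le jH_j$ for any $j\ge3k$ with $k_j=k$. Lemma 6 completes the proof. ∎

## 5 One Inequality per Block Length

We now attain the first bound of Theorem 12. With one split per number, we cannot make all large $N$ consist mostly of copies of $k$ for every $k$ at once. Instead, we change the composition of the large numbers over time, favouring indices $k$ at which some computable sequence has been seen to be large.

These changes conflict with one another. We resolve the conflicts on a tree of strategies, where a large change is carried out in small instalments. The instalment technique goes back to Downey and LaForte [3]; see also Hölzl and Janicki [6].

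### From distributions to splits

Let $\mu_0,\mu_1,\dots$ be finitely supported rational probability distributions on $\mathbb N$, where $\mu_0=\delta_1$ and $\delta_k$ denotes the point mass at $k$. Let $D_i$ be the least positive integer such that all the numbers $D_i\mu_i(k)/k$ are integers. Put
$$B_0:=1,\qquad B_i:=2^i(B_{i-1}+D_{i-1}+D_i).$$
We call $(B_i,B_{i+1}]$ the *$i$-th block*, and write $i(N)$ for the block containing $N\ge2$. Note that $\mu_i(k)>0$ implies $k\le D_i\le B_i$.

List each $k$ exactly $D_i\mu_i(k)/k$ times, in increasing order. This list has sum $D_i$. Starting at $B_i$, take steps whose lengths run periodically through the list, and *mark* $B_i$ and every point reached. For $N$ in the $i$-th block, let $N'$ be the largest of these marked points below $N$. The number $N$ receives the single split $N=N'+(N-N')$.

This defines a set $X$ with exactly one split for each $N\ge2$. It is recursive if $(\mu_i)$ is. For an $X$-superadditive sequence, write
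$$u_i:=\sum_k\mu_i(k)\,x_k.$$

**Lemma 14.** *If $i=i(N)\ge1$, then $x_N\ge(1-2^{-i})\min\{u_{i-1},u_i\}$.*

*Proof.* Each full period contributes $D_iu_i$, so
$$a_N\ge a_{B_i}+\lfloor(N-B_i)/D_i\rfloor D_iu_i.$$
Apply the same estimate to $B_i$ in block $i-1$. This gives $a_N\ge(N-B_{i-1}-D_{i-1}-D_i)\min\{u_{i-1},u_i\}$. Now use $N>B_i$. ∎

### The construction of the distributions

Fix an effective listing $(W_{e,j})_{j\ge1}$, $e\ge0$, of all uniformly recursively enumerable families of subsets of $\mathbb N$.

A *node* is a finite string over $\{0,1,2,\dots\}\cup\{\infty\}$. A node $\alpha$ of length $e$ is responsible for the $e$-th family, and it works in *rounds*. It has a round counter $j(\alpha)$, a *debt* $d(\alpha)$ and a *budget* $b(\alpha)$, all initially $0$. In each round it also has a *target* $k(\alpha)$. The debt measures how far $\alpha$ still has to move the distribution towards its target. The budget measures how far it will then allow the nodes extending $\alpha\infty$ to move it.

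At stage $s\ge1$, we walk along the tree, starting from the root. The walk stops if it reaches length $s$. On visiting a node $\alpha$ of length $e<s$, we perform two steps.

1. Suppose that $d(\alpha)=b(\alpha)=0$. Let the *reference stage* $\tau$ be the last $\alpha$-stage before $s$, as defined below. If there is none, let it be the first stage at which $\alpha$ was visited. Suppose further that $\tau+1<s$ and that some $k>B_{\tau+1}$ has entered $W_{e,\,j(\alpha)+1}$ within $s$ steps. Then $\alpha$ starts a new round with the least such $k$. We increase $j(\alpha)$ by one and put $k(\alpha):=k$, $d(\alpha):=k$ and $b(\alpha):=b_{j(\alpha)}$, where $b_1:=0$ and $b_j:=1/j$ for $j\ge2$.
2. If now $d(\alpha)>0$, the walk stops at $\alpha$. If $d(\alpha)=0<b(\alpha)$, it proceeds to $\alpha\infty$. In these two cases, $s$ is called an *$\alpha$-stage*. Otherwise the walk proceeds to $\alpha j(\alpha)$.

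Let $\theta_s>0$ be the minimum of the following: the number $1$; the budgets $b(\gamma)$ of all $\gamma$ for which $\gamma\infty$ was visited at this stage; and the debt of the final node, if that debt is positive. Subtract $\theta_s$ from each of these budgets and from that debt.

If the final node $\beta$ had positive debt, we say that $\beta$ *moves*, and we put
$$\mu_s:=(1-\theta_s)\mu_{s-1}+\theta_s\delta_{k(\beta)}.$$
Otherwise we put $\mu_s:=\mu_{s-1}$. This ends stage $s$.

The construction is recursive. A target $k$ chosen at stage $s$ with reference stage $\tau$ has $\mu_s(k)>0$, so it satisfies
$$\tau+1\le i(k)\le s-1.\tag{3}$$

### Verification

The *flow* of a node is the sum of $\theta_s$ over the stages at which it is visited. A node of infinite flow completes every round that it starts, because each visit during a round reduces its debt or its budget by $\theta_s$. After completing round $j$, or initially for $j=0$, it starts round $j+1$ provided that $W_{e,j+1}$ is infinite.

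**Lemma 15.** *There is a node of infinite flow of every length.*

*Proof.* Suppose that the root has finite flow. Every debt starts at $1$ or more, and each stage reduces at most one debt. So only finitely many debts are paid off. A budget is used only after the debt of the same round is paid off, so only finitely many budgets are exhausted. But every stage with $\theta_s<1$ pays off a debt or exhausts a budget. Thus $\theta_s=1$ for almost all $s$, a contradiction.

Now let $\alpha$ have infinite flow. If $\alpha$ starts exactly $j<\infty$ rounds, almost all of its visits proceed to $\alpha j$, which then has infinite flow. Otherwise $\alpha\infty$ has flow $\sum_jb_j=\infty$. ∎

Fix an $X$-superadditive sequence. To absorb the losses in Lemma 14, put
$$\pi_s:=\prod_{1\le l<s}(1-2^{-l}),\qquad v_s:=u_s/\pi_s.$$
The numbers $\pi_s$ are non-increasing, and their limit satisfies $\pi_\infty/\pi_i\ge1-2^{1-i}$.

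**Lemma 16.** *Let $\alpha$ be visited infinitely often, and let $\tau$ be an $\alpha$-stage. If none of the stages $\tau+1,\dots,s$ is an $\alpha$-stage, then $v_s\ge v_\tau$.*

*Proof.* Suppose that a node $\beta$ moves at such a stage $s>\tau$. We first show that its target was chosen with a reference stage at least $\tau$. Let $\gamma$ be the longest common prefix of $\alpha$ and $\beta$.

If $\gamma=\alpha$, then $\beta$ extends $\gamma j$ for a finite $j$, because $s$ is not an $\alpha$-stage.

If $\gamma\ne\alpha$, then $\alpha$ extends $\gamma\infty$. Indeed, suppose that $\alpha$ extended $\gamma j$ with $j$ finite. Since $\alpha$ is visited infinitely often, $\gamma$ could start no round after stage $\tau$. The walk at stage $s$ would then also pass through $\gamma j$, contrary to the choice of $\gamma$.

In both cases, $\tau$ is a $\gamma$-stage, and one of two alternatives holds.

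- We have $\beta=\gamma\ne\alpha$. The debt of $\gamma$ was zero at stage $\tau$, so its present round began later, with a reference stage at least $\tau$.
- The node $\beta$ extends $\gamma j$ for a finite $j$. This $j$ is at least the number of the round that $\gamma$ was carrying out at stage $\tau$. Since $\gamma j$ is visited only after round $j$ is complete, $\beta$ was first visited after stage $\tau$.

By (3), the target $k$ of $\beta$ therefore lies in a block $i$ with $\tau+1\le i\le s-1$. We now use induction on $s$. Lemma 14 gives
$$x_k\ge(1-2^{-i})\,\pi_i\min\{v_{i-1},v_i\}\ge\pi_{i+1}v_\tau\ge\pi_sv_\tau.$$
Also $u_{s-1}\ge\pi_sv_\tau$. Hence $u_s\ge\pi_sv_\tau$, whether or not a node moves at stage $s$. ∎

For $k>B_2$, put
$$y_k:=\big(1-2^{2-i(k)}\big)\,x_k\ge0.$$
By (3), this is defined for every target.

**Lemma 17.** *Let $\alpha$ have infinite flow. Let $k_j$ be its target in round $j$, and let $s_j$ be the stage at which the debt of that round is paid off. If there is a round $j+1$, then*
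$$u_s\ge(1-b_j)\min\{y_{k_j},y_{k_{j+1}}\}\qquad\text{for }s_j\le s\le s_{j+1}.$$
*If round $j$ is the last, then $u_s\ge(1-b_j)\,y_{k_j}$ for all $s\ge s_j$.*

*Proof.* Put $i:=i(k_j)$ and $z_j:=x_{k_j}/\pi_i$. At a stage $s$ at which $\alpha$ moves in round $j$, we have $s>i$ by (3), and so
$$v_s\ge(1-\theta_s)v_{s-1}+\theta_sz_j.\tag{4}$$
By Lemma 16, a lower bound for $v$ at one $\alpha$-stage persists up to the stage preceding the next one. The numbers $\theta_s$ in (4) add up to $k_j$, and $k_j>B_i\ge i$. Hence
$$v_{s_j}\ge(1-e^{-k_j})z_j\ge(1-2^{-i})z_j.$$

At each remaining $\alpha$-stage of round $j$, non-negativity gives $v_s\ge(1-\theta_s)v_{s-1}$. These $\theta_s$ add up to $b_j$. Therefore
$$v_s\ge(1-b_j)(1-2^{-i})z_j$$
from stage $s_j$ until the next round begins, or forever if there is none. By (4) for round $j+1$, the minimum of this bound and $z_{j+1}$ remains a lower bound up to stage $s_{j+1}$.

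Finally, we have $u_s\ge\pi_\infty v_s$. The lemma follows from $\pi_\infty z_{j+1}\ge y_{k_{j+1}}$ and
$$\pi_\infty(1-2^{-i})z_j\ge(1-2^{1-i})(1-2^{-i})\,x_{k_j}\ge y_{k_j}.\qquad∎$$

**Theorem 18.** *There is a recursive set $X$ with property (E) in which every $N\ge2$ has exactly one split.*

*Proof.* Take the set just constructed, and let $(a_n)$ be computable and $X$-superadditive. For a computable real $\lambda$, the set
$$W(\lambda):=\{k>B_2:y_k>\lambda\}$$
is recursively enumerable, uniformly in $\lambda$. We first show that
$$W(\lambda)\text{ is infinite}\quad\Longrightarrow\quad\liminf x_N>\lambda.\tag{5}$$
Consider the family $(W(\lambda),\emptyset,\emptyset,\dots)$. By Lemma 15, some node of infinite flow is responsible for it. This node carries out exactly one round. Since $b_1=0$, Lemma 17 gives $u_s\ge y_{k_1}>\lambda$ for all large $s$. Lemma 14 now gives (5).

The set $W(\lambda)$ is infinite for every rational $\lambda<\limsup x_N$. So (5) shows that $(x_N)$ converges in $[0,\infty]$.

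Suppose that the limit $L$ is a computable real. By (5), the set $W(L)$ is finite. Thus
$$x_N\le\frac{L}{1-2^{2-i(N)}}\qquad\text{for all but finitely many }N.\tag{6}$$

For a lower bound, consider the family $(W(L-1/j))_{j\ge1}$, all of whose members are infinite. A node of infinite flow responsible for it carries out infinitely many rounds. For this fixed node, $j\mapsto s_j$ is recursive. Lemma 17, applied to round $j$ and all later rounds, gives $u_s\ge L-(L+1)/j$ for all $s\ge s_j$. By Lemma 14,
$$x_N\ge\big(1-2^{-i(N)}\big)\Big(L-\frac{L+1}j\Big)\qquad\text{for all }N>B_{s_j+1}.\tag{7}$$

The function $i(N)$ is recursive, non-decreasing and unbounded. Hence (6) and (7) yield a recursive modulus of convergence. ∎

## 6 The Classical Lemma versus the Effective Lemma

We now compare (F) and (E). The example below uses Specker's device [10] of coding an enumeration into a rate of convergence.

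**Theorem 19.** *For recursive sets $X$, neither of the properties (F) and (E) implies the other, and (E) does not imply (U).*

*Proof.* The set of Theorem 18 has (E) and satisfies $|X|_N=N-1$. By Theorem 12, it has neither (F) nor (U).

For the other direction, let $f:\mathbb N\to\mathbb N$ be an injective recursive function with non-recursive range. For odd $N$ with $2^i<N<2^{i+1}$, where $i\ge1$, put $g(N):=2\min\{f(i),i\}$. Then $g(N)<N$ and $g(N)\to\infty$. Let $X$ consist of all pairs with even sum, together with the split $N=g(N)+(N-g(N))$ of each odd $N\ge3$.

Let $(a_n)$ be $X$-superadditive. By Lemma 1, $x_{2n}$ converges to $L:=\sup_nx_{2n}$, and $x_N\le x_{2N}\le L$ for all $N$. For odd $N$, repeated splitting passes through odd numbers $N'$ down to $1$, and it gives
$$a_N\ge\sum_{N'}g(N')\,x_{g(N')},\qquad\text{where }\sum_{N'}g(N')=N-1.$$
Since $x_{g(N')}\to L$ as $N'\to\infty$, we get $\liminf x_N\ge L$. So $X$ has (F).

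Now put $w_N:=1$ if $N$ is even or $N=1$, and put $w_N:=1+w_{N-g(N)}$ otherwise. The sequence $a_N:=N-w_N$ is computable and $X$-superadditive, and $x_N\to1$.

Starting from $N=2^{i+1}-1$, at least $2^i/(2f(i))$ splits are needed to fall below $2^i$. Hence $1-x_N\ge1/(4f(i))$ for this $N$. From a recursive modulus of convergence we could therefore compute, for each $n$, an index beyond which $f(i)>n$. The range of $f$ would then be recursive. So $X$ does not have (E). ∎

## 7 Summary and Discussion

We have determined how far the effective Fekete lemma of [1] can be improved by deleting inequalities. For recursive sets, its non-uniform form needs one inequality for almost every block length, and one suitably chosen inequality per block length is enough. The uniform form and the classical lemma need infinitely many additional inequalities, but these may be arbitrarily sparse.

For bands with a non-decreasing recursive width $r$, the three forms coincide, and the threshold is the divergence of $\sum r(n)^2/n^3$. Narrowing the band has a price. By Theorem 9.2, every width $r(n)=o(n)$ with $r(n)\le n/2$ and a divergent series replaces the quadratic transfer length of the full set by a superpolynomial one.

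The sets in Theorems 13 and 18 are built for the purpose, and we do not claim that they arise from a channel model. Two questions remain open. How many inequalities are needed for a transfer length of polynomial growth? And which levels of the arithmetical hierarchy of real numbers can the limits of computable $X$-superadditive sequences occupy when $X$ is recursive and has (F)?
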